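\documentclass[11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{de}{Definition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Cl}{\mathrm{Cl}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\Bigl\langle #1 \Bigr\rangle}

\title{A subtraction-free loop series for the Bethe approximation\\ of partition functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The loop series expresses the ratio of a partition function $Z$ to its Bethe approximation $Z_B$ as a finite sum. For binary pairwise models, Watanabe and Fukumizu wrote it as a polynomial with positive integer coefficients. The variables of this polynomial take both signs, so its terms cancel even for attractive models.

We remove the cancellation for every attractive model and every fixed point of loopy belief propagation. We show that $Z/Z_B-1$ is a polynomial with nonnegative integer coefficients in local quantities that are themselves nonnegative, and we give this polynomial explicitly in terms of directed percolation. Ruozzi's inequality $Z\ge Z_B$ for these models thus holds term by term. We obtain the same kind of expansion for marginals, and determine exactly at which nodes a denominator must be allowed when there are repulsive edges. Consequences include convexity properties of the approximation error and an inequality for perfect matchings.
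\end{abstract}

\section{Introduction}

A binary pairwise Markov random field gives each configuration of $\pm1$ variables on a graph a weight, which is a product of factors attached to nodes and edges. The total weight $Z$ is the partition function. Since it is hard to compute, it is often replaced by the Bethe approximation $Z_B$, which is read off from a fixed point of loopy belief propagation (LBP) \cite{YFW}. The two agree on trees \cite{Pearl}.

On a general graph, the loop series of Chertkov and Chernyak \cite{CC} writes $Z/Z_B$ as a sum over subgraphs without nodes of degree one, the generalized loops. Watanabe and Fukumizu \cite{WF1,WF2} showed that this sum is a polynomial with positive integer coefficients in edge correlations $\beta_{ij}$ and node biases $\gamma_i$. For an attractive model all $\beta_{ij}$ are nonnegative. The biases can have either sign, however, and then so can the terms.

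Two special cases are known to be free of cancellation. Sudderth, Wainwright and Willsky \cite{SWW} proved that all terms are nonnegative when the biases have a common sign. When the biases are all equal, Watanabe and Fukumizu \cite[Theorem 3]{WF3} also found an expansion of random-cluster type. It rests on a deletion-contraction relation that requires equal biases at the two ends of an edge.

For arbitrary biases, the inequality $Z\ge Z_B$ was conjectured in \cite{SWW} and proved by Ruozzi \cite{Ruozzi}, for all log-supermodular models, by means of graph covers. Weller and Jebara \cite{WJ} gave a proof for pairwise models by clamping. Recently Watanabe \cite[Section 3.3]{Wgeo} split $\log(Z/Z_B)$ into nonnegative terms built from information projections and double covers. These results concern the real values of the loop series, and they do not give a positive form of the polynomial. A coefficientwise inequality for other polynomials, the independence polynomials of bipartite covers, was conjectured in \cite{Wconj} and proved for some classes of graphs in \cite{Wcov}. We do not address that conjecture.

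Here we give a positive form of the loop series for arbitrary biases. Let $\xi_i^2$ be the odds of the belief at node $i$, and put $q_{ij}=\beta_{ij}\xi_j/\xi_i$ for each directed edge. In an attractive model $0\le q_{ij}<1$. Our main result, Theorem \ref{thm:main}, writes $Z/Z_B-1$ as an explicit polynomial with nonnegative integer coefficients in
\[
\xi_i^{2},\qquad \xi_i^{-2},\qquad q_{ij},\qquad 1-q_{ij}.
\]
Theorem \ref{thm:marg} does the same for marginals. Theorem \ref{thm:signed} treats arbitrary signs of the interactions; in particular, an expansion of this kind exists if and only if no cycle is frustrated. In the last section we derive properties of the loop series that depend on the signs of its coefficients. All results are for binary pairwise models.

\section{Bethe approximation and the loop series}

This section fixes the notation and states the theorem that we strengthen.

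\subsection{Pairwise models and LBP}

Let $G=(V,E)$ be a simple graph with $V=\{1,\dots,N\}$, not necessarily connected. Let $N(i)$ be the set of neighbors of $i$, and let $\vec E$ contain both directions $(i,j)$ and $(j,i)$ of each edge $ij$. We consider distributions
\[
p(x)=\frac1Z\prod_{ij\in E}\psi_{ij}(x_i,x_j)\prod_{i\in V}\phi_i(x_i),\qquad x\in\{\pm1\}^V,
\]
with positive $\psi_{ij}$ and $\phi_i$. The edge $ij$ is \emph{attractive} if
$\psi_{ij}(1,1)\psi_{ij}(-1,-1)\ge\psi_{ij}(1,-1)\psi_{ij}(-1,1)$, and \emph{repulsive} otherwise. The model is attractive if all edges are.

A fixed point of LBP is a family of positive messages satisfying
\[
\mu_{i\to j}(x_j)\propto\sum_{x_i}\psi_{ij}(x_i,x_j)\phi_i(x_i)\prod_{k\in N(i)\setminus\{j\}}\mu_{k\to i}(x_i).
\]
Its beliefs are the probability distributions $b_i\propto\phi_i\prod_{k\in N(i)}\mu_{k\to i}$ and
$b_{ij}\propto\psi_{ij}b_ib_j/(\mu_{j\to i}\mu_{i\to j})$. The marginals of $b_{ij}$ are $b_i$ and $b_j$. The Bethe approximation is defined by
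\begin{equation}\label{eq:bethe}
\log Z_B=\sum_{ij\in E}\sum_{x_i,x_j}b_{ij}\log\frac{\psi_{ij}b_ib_j}{b_{ij}}+\sum_{i\in V}\sum_{x_i}b_i\log\frac{\phi_i}{b_i}.
\end{equation}
We use the standard reparametrization identity (see \cite[Section 3.2]{WF3})
\begin{equation}\label{eq:repar}
\frac{Z}{Z_B}\,p(x)=\prod_{ij\in E}C_{ij}(x_i,x_j)\prod_{i\in V}b_i(x_i),\qquad C_{ij}:=\frac{b_{ij}}{b_ib_j}.
\end{equation}

\subsection{Loop series expansion}

There are unique $\xi_i>0$ and $\beta_{ij}\in\mathbb R$ such that
\begin{equation}\label{eq:param}
b_i(x_i)=\frac{\xi_i^{x_i}}{\xi_i+\xi_i^{-1}},\qquad
C_{ij}(x_i,x_j)=1+x_ix_j\beta_{ij}\xi_i^{-x_i}\xi_j^{-x_j}.
\end{equation}
The determinant of the $2\times2$ table $b_{ij}$ has the sign of $\beta_{ij}$, and also the sign of the determinant of $\psi_{ij}$. Hence $\beta_{ij}\ge0$ exactly for the attractive edges.

We write $\langle\cdot\rangle$ for the average over independent $x_i\sim b_i$, and put
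\[
\Theta_G(\beta,\xi):=\av{\prod_{ij\in E}C_{ij}}.
\]
Let $f_0=1$, $f_1=0$ and $f_{n+1}(\gamma)=\gamma f_n(\gamma)+f_{n-1}(\gamma)$.

\begin{thm}[{\cite{CC}, \cite[Theorems 1 and 2]{WF2}}]\label{thm:loop}
Let $\gamma_i=\xi_i-\xi_i^{-1}$, and let $d_i(s)$ be the number of edges of $s$ at $i$. Then
\begin{equation}\label{eq:loop}
\frac{Z}{Z_B}=\Theta_G(\beta,\xi)=\sum_{s\subset E}\ \prod_{ij\in s}\beta_{ij}\prod_{i\in V}f_{d_i(s)}(\gamma_i).
\end{equation}
The second equality holds for arbitrary $\beta$ and $\xi$.
\end{thm}

As $f_3(\gamma)=\gamma$, the term of a generalized loop with two branch nodes of degree three and opposite biases is negative when all $\beta_{ij}>0$.

\section{Derivation of the subtraction-free expansion}

In this section the model is attractive. For $(i,j)\in\vec E$ put
\[
q_{ij}:=\beta_{ij}\xi_j/\xi_i=1-C_{ij}(1,-1).
\]
We call $(\beta,\xi)$ \emph{admissible} if $\xi_i>0$ and $0\le q_{ij}<1$ for all nodes and directed edges. Every fixed point of an attractive model gives admissible parameters. The proofs use only admissibility and the formulas (\ref{eq:param}).

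\begin{de}\label{de:sf}
A Laurent polynomial in $\beta$ and $\xi$ is \emph{subtraction-free} if it can be written as a polynomial with nonnegative integer coefficients in the quantities $\xi_i^{2}$, $\xi_i^{-2}$, $q_{ij}$ and $1-q_{ij}$.
\end{de}

\subsection{Directed percolation}

For $a=\pm1$ and $K\subset V$ define
\[
q^a_{ij}:=\beta_{ij}(\xi_j/\xi_i)^a,\qquad
\delta_i^a:=\frac{\one\{x_i=a\}}{b_i(a)}=(1+\xi_i^{-2a})\one\{x_i=a\},\qquad
\delta^a_K:=\prod_{i\in K}\delta_i^a.
\]
Our starting point is a pair of identities, checked by trying both values of $x_j$:
\begin{equation}\label{eq:key}
\delta_i^aC_{ij}=\delta_i^a\bigl(1-q^a_{ij}+q^a_{ij}\delta_j^a\bigr),\qquad
\delta_j^a\delta_j^a=(1+\xi_j^{-2a})\delta_j^a.
\end{equation}
Thus a node fixed to $a$ fixes its neighbor to $a$ with probability $q_{ij}^a$, much as in the cluster constructions of Fortuin and Kasteleyn \cite{FK} and Wolff \cite{Wolff}. One could start a cluster at any node by inserting $1=\sum_ab_i(a)\delta_i^a$, but each such insertion introduces a denominator $1+\xi_i^2$. To obtain a polynomial we shall start clusters only on cycles.

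Let $\omega\subset\vec E$ contain each $(i,j)$ independently with probability $q_{ij}$. We call its elements \emph{open}, and write $\EE$ for the expectation over $\omega$. The \emph{$a$-step} from $i$ to $j$ is $(i,j)$ if $a=1$ and $(j,i)$ if $a=-1$. It is open with probability $q^a_{ij}$.

Fix an ordering $e_1,\dots,e_{|E|}$ of the edges, and let $\vec e_k$ be $e_k$ directed from its smaller end to its larger end. Directed cycles have at least three nodes, all distinct. A directed cycle is \emph{marked} if it contains $\vec e_k$, where $e_k$ is its edge of largest index. Of the two orientations of a cycle, exactly one is marked. A set of directed edges is \emph{reduced} if it contains no marked cycle.

For a subgraph $H$ of $G$ we use the following notation.
\begin{itemize}
\item $H[K]$ and $H-K$ are the subgraphs of $H$ induced on $K$ and on $V(H)\setminus K$.
\item $\omega_H$ is the part of $\omega$ on the edges of $H$, and $\rho_H:=\one\{\omega_H\text{ is reduced}\}$.
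\item $\Cl^a_H(S)$ consists of $S$ and all nodes reachable from $S$ by open $a$-steps in $H$.
\item $R^a_H(i):=\EE\bigl[\rho_H\one\{\Cl^a_H(i)=V(H)\}\bigr]$.
\item $\partial^a_H(K):=\prod(1-q^a_{uv})$, the product over edges $uv$ of $H$ with $u\in K$ and $v\notin K$.
\end{itemize}
Two elementary facts are used throughout.
\begin{itemize}
\item[(P1)] The event $\Cl_H^a(S)=K$ depends only on the edges meeting $K$, so it is independent of $\omega_{H-K}$. On this event $\Cl^a_H(S\cup S')=K\cup\Cl^a_{H-K}(S'\setminus K)$.
\item[(P2)] If no open $a$-step of $H$ leaves $K$, then no open directed cycle of $H$ meets both $K$ and its complement, so $\rho_H=\rho_{H[K]}\rho_{H-K}$.
\end{itemize}

The first lemma lets us move the starting node of a cluster. Its proof adapts to weighted multigraphs the cycle and path reversals and the minimal representatives known for graph orientations \cite{Gioan,Bernardi,Backman,BH}.

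\begin{lem}\label{lem:rev}
The quantity $\xi_i^{2a}R^a_H(i)$ is the same for all $i\in V(H)$.
\end{lem}

\begin{proof}
Give the directed edges of $H$ independent multiplicities $n_{uv}$, taking the value $k\ge0$ with probability $(1-q_{uv})q_{uv}^k$. The support of $n$ has the law of $\omega_H$. Define the \emph{type} $(d,h)$ of $n$ by
\[
d_{uv}=n_{uv}+n_{vu},\qquad h_v=\sum_u(n_{uv}-n_{vu}).
\]
The probability of $n$ is a constant times $\prod_e\beta_e^{d_e}\prod_v\xi_v^{h_v}$, so it depends only on the type. To \emph{reverse} a path or cycle in the support means to move one unit from each of its directed edges to the opposite one.

We claim that every type which occurs contains exactly one $n$ with reduced support. Reversing a marked cycle preserves the type and strictly decreases $\sum_k2^kn_{\vec e_k}$. Hence a minimizer of this sum within the type has reduced support. If $n\ne n'$ have the same type, then $n-n'$ is a nonzero antisymmetric flow with zero divergence, so it is positive along some directed cycle. This cycle lies in the support of $n$, and its reverse lies in the support of $n'$. One of the two is marked, which proves the claim.

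For $A\subset V(H)$, the type determines the sum and the difference of the total multiplicities entering and leaving $A$. So it determines whether an open $a$-step leaves $A$. The condition $\Cl^a_H(i)=V(H)$ says that this happens for every proper subset $A$ containing $i$, and it is therefore a property of the type. Let $\mathcal T_i$ be the set of types with this property. By the claim, $R^a_H(i)$ is the constant above times
\[
\sum_{(d,h)\in\mathcal T_i}\ \prod_e\beta_e^{d_e}\prod_v\xi_v^{h_v}.
\]

Let $j\ne i$. Take $n$ with type in $\mathcal T_i$, and reverse a simple path $P$ of open $a$-steps from $i$ to $j$. Afterwards every node of $P$ is reachable from $j$. So is every other node: it had a path from $i$, and the part of that path after its last visit to $P$ is unchanged. The reversal keeps $d$, adds $2a$ to $h_i$ and subtracts $2a$ from $h_j$. This translation maps $\mathcal T_i$ into $\mathcal T_j$, and by symmetry its inverse maps $\mathcal T_j$ into $\mathcal T_i$. Hence $R^a_H(j)=(\xi_i/\xi_j)^{2a}R^a_H(i)$.
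\end{proof}

\subsection{The reduced part of the model}

Next we construct a function $M_H$ that accounts for the reduced configurations.

\begin{lem}\label{lem:M}
There are functions $M_H$ of $(x_v)_{v\in V(H)}$, one for each subgraph $H$, with the following properties.
\begin{enumerate}
\item[(a)] If $H$ has no edges, then $M_H=1$.
\item[(b)] If $e=ij$ is an edge of $H$, then $M_H=C_{ij}M_{H\setminus e}$ wherever $x_i\ne x_j$.
\item[(c)] For every $i\in V(H)$ and $a=\pm1$,
\[
\delta_i^aM_H=\EE\bigl[\rho_{H[K]}\,\delta^a_K\,M_{H-K}\bigr],\qquad K=\Cl^a_H(i).
\]
\item[(d)] $\langle M_H\rangle=\EE[\rho_H]$.
\end{enumerate}
\end{lem}

\begin{proof}
List the nodes of $H$ in any order; this does not affect which cycles are marked. Call $v$ an \emph{$a$-root} if $v\notin\Cl^a_H(S_v)$, where $S_v$ is the set of nodes listed before $v$. Put
\[
m^a_H:=\EE\Bigl[\rho_H\prod_{v:\ a\text{-root}}b_v(a)\Bigr],
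\]
which is $1$ if $H$ has no nodes.

We first show that $m^a_H$ does not depend on the list. It suffices to exchange consecutive nodes $i,j$. Let $S$ be the set of nodes before both. Split the expectation according to the values of $A=\Cl^a_H(S)$ and $K=\Cl^a_H(S\cup\{i,j\})\setminus A$. The exchange does not change which of the other nodes are roots. If $i\in A$ or $j\in A$, it changes no root at all.

Suppose $i,j\in K$, and put $L=H[K]$. The roots before $i,j$ are determined by $\omega_{H[A]}$, and those after them by $\omega_{H-(A\cup K)}$. By (P1) and (P2), the contribution of $(A,K)$ is a factor common to both lists times an expectation over $\omega_L$. When $i$ comes first, this expectation is
\begin{align*}
&\EE\Bigl[\rho_L\one\{\Cl^a_L(\{i,j\})=K\}\,b_i(a)\bigl(b_j(a)+b_j(-a)\one\{j\in\Cl^a_L(i)\}\bigr)\Bigr]\\
&\qquad=b_i(a)b_j(a)\,\EE\bigl[\rho_L\one\{\Cl^a_L(\{i,j\})=K\}\bigr]+b_i(-a)b_j(-a)\,\xi_i^{2a}R^a_L(i).
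\end{align*}
By Lemma \ref{lem:rev} it is symmetric in $i$ and $j$. So $m^a_H$ is well defined.

For a configuration $x$, let $X_a=\{v\in V(H):x_v=a\}$. Note that $\partial^{1}_H(X_1)=\partial^{-1}_H(X_{-1})$ is the product of the $C_{uv}(x_u,x_v)$ over the edges of $H$ with $x_u\ne x_v$. Define
\begin{equation}\label{eq:defM}
M_H(x):=\frac{m^{1}_{H[X_1]}\;m^{-1}_{H[X_{-1}]}\;\partial^{1}_H(X_1)}{\prod_{v\in V(H)}b_v(x_v)}.
\end{equation}
Properties (a) and (b) are immediate.

In (c), both sides vanish unless $x_i=a$. If $x_i=a$, list $X_a$ with $i$ first. By (P1) and (P2),
\[
m^a_{H[X_a]}=b_i(a)\sum_{K:\ i\in K\subset X_a}R^a_{H[K]}(i)\;\partial^a_{H[X_a]}(K)\;m^a_{H[X_a\setminus K]}.
\]
Insert this in (\ref{eq:defM}), and use
$\partial^a_{H[X_a]}(K)\,\partial^a_H(X_a)=\partial^a_H(K)\,\partial^a_{H-K}(X_a\setminus K)$. We get
\[
\delta^a_iM_H=\sum_{K:\ i\in K\subset V(H)}R^a_{H[K]}(i)\,\partial^a_H(K)\,\delta^a_K\,M_{H-K}.
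\]
This is (c), because $R^a_{H[K]}(i)\,\partial^a_H(K)=\EE\bigl[\rho_{H[K]}\one\{\Cl^a_H(i)=K\}\bigr]$.

We prove (d) by induction on $|V(H)|$. For fixed nonempty $K$ we have $\langle\delta_K^aM_{H-K}\rangle=\langle M_{H-K}\rangle=\EE[\rho_{H-K}]$. So (c), (P1) and (P2) give $\langle\delta^a_iM_H\rangle=\EE[\rho_H]$ for both values of $a$. Now use $\sum_ab_i(a)\delta_i^a=1$.
\end{proof}

The definition of $M_H$ was suggested by the Hilbert series of products of ideals generated by linear forms, which were studied by Conca and Herzog \cite{CH}. We use no result from that theory.

The next lemma describes the effect of adding an edge. The remainder consists of two clusters, one of each sign, and each has coefficient $1$ rather than $b_i(a)$. This is where the denominators disappear.

\begin{lem}\label{lem:edge}
Let $e=ij$, with $i<j$, be the edge of largest index in $H$, and let $F=H\setminus e$. Then
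\[
C_{ij}M_F=M_H+T^{1}+T^{-1},
\]
where
\[
T^a:=\EE\bigl[(\rho_{F[K]}-\rho_{H[K]})\,\delta^a_K\,M_{H-K}\bigr],\qquad K=\Cl^a_H(i).
\]
\end{lem}

\begin{proof}
Let $B$ be the event that $(i,j)$ is open and $\omega_F$ contains a directed path from $j$ to $i$. It says that $\omega_H$ has a marked cycle through $e$. On $B$ the sets $\Cl^a_H(i)$ and $\Cl^a_H(j)$ coincide and contain this cycle. Hence $\rho_{F[K]}-\rho_{H[K]}=\one_B\,\rho_{F[K]}$ when $K$ is either of the two sets, and either may be used to define $T^a$. In particular $T^a$ vanishes unless $x_i=x_j=a$. For $x_i\ne x_j$ the assertion is therefore Lemma \ref{lem:M}(b).

Let $x_i=x_j=a$. Name the ends of $e$ as $u,v$ so that $(i,j)$ is the $a$-step from $v$ to $u$. Then $B$ says that this step is open and $v\in\Cl^a_F(u)$. Put
\[
K_1=\Cl^a_F(u),\qquad K_2=\Cl^a_F(\{u,v\}),\qquad K_3=\Cl^a_H(u).
\]
On $B$ we have $K_3=K_1$. Also $H-K=F-K$ whenever $u\in K$. Thus
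\[
T^a=q^a_{vu}Y,\qquad Y:=\EE\bigl[\one\{v\in K_1\}\,\rho_{F[K_1]}\,\delta^a_{K_1}M_{F-K_1}\bigr].
\]

Apply Lemma \ref{lem:M}(c) to $F$ at $u$, and multiply by $\delta^a_v$. If $v\in K_1$, this produces the factor $1+\xi_v^{-2a}$. If $v\notin K_1$, apply Lemma \ref{lem:M}(c) again, to $F-K_1$ at $v$. By (P1) and (P2),
\[
\delta^a_u\delta^a_vM_F=\EE\bigl[\rho_{F[K_2]}\,\delta^a_{K_2}M_{F-K_2}\bigr]+\xi_v^{-2a}Y.
\]
The set $K_3$ equals $K_2$ if the $a$-step from $u$ to $v$ is open, and equals $K_1$ otherwise. So (\ref{eq:key}) gives
\begin{align*}
\delta^a_uC_{ij}M_F&=(1-q^a_{uv})\,\delta^a_uM_F+q^a_{uv}\,\delta^a_u\delta^a_vM_F\\
&=\EE\bigl[\rho_{F[K_3]}\,\delta^a_{K_3}M_{H-K_3}\bigr]+q^a_{uv}\xi_v^{-2a}Y.
\end{align*}
The last expectation is $\delta^a_uM_H+T^a$, by Lemma \ref{lem:M}(c) for $H$ at $u$. Since
$q^a_{uv}\xi_v^{-2a}=\beta_{ij}(\xi_u\xi_v)^{-a}=q^a_{vu}\xi_u^{-2a}$, the other term is $\xi_u^{-2a}T^a$. Dividing by $\delta^a_u=1+\xi_u^{-2a}$ completes the proof.
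\end{proof}

\subsection{Expansion of partition functions}

For $0\le k\le|E|$, let $H_k$ be the spanning subgraph of $H$ that keeps the edges of index at most $k$. Call the other edges of $H$ \emph{late}, and put
\[
\Phi_{H,k}:=M_{H_k}\prod_{e\text{ late}}C_e.
\]
These functions interpolate between $\Phi_{H,0}=\prod_{e\in E(H)}C_e$ and $\Phi_{H,|E|}=M_H$.

Given $\omega$, a node $i$ of $H$ and a sign $a$, we run the following search.
\begin{enumerate}
\item Start with $K=\Cl^a_{H_k}(i)$ and $w=1$.
\item While some unexamined late edge meets $K$, examine the one of smallest index. Let $u$ be its end in $K$ (the smaller one if both are), and let $v$ be its other end.
\begin{itemize}
\item If the $a$-step from $u$ to $v$ is not open, do nothing.
\item If it is open and $v\in K$, multiply $w$ by $1+\xi_v^{-2a}$.
\item If it is open and $v\notin K$, add $\Cl^a_{H_k-K}(v)$ to $K$.
\end{itemize}
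\end{enumerate}
At every stage, no open $a$-step of $H_k$ leaves $K$. At the end the same holds for the late edges, so the final $K$ is $\Cl^a_H(i)$. We denote the final $w$ by $w^a_{H,k,i}(\omega)$. The search never looks at an edge of $H-\Cl^a_H(i)$.

\begin{lem}\label{lem:search}
Let $K_0=\Cl^a_{H_k}(i)$ and $K=\Cl^a_H(i)$. Let $g$ be a function of $K_0$ and $\omega_{H_k[K_0]}$. Then
\[
\EE\bigl[g\,\delta^a_{K_0}M_{H_k-K_0}\bigr]\prod_{e\text{ late}}C_e
=\EE\bigl[g\,\rho_{H_k[K\setminus K_0]}\,w^a_{H,k,i}\,\delta^a_K\,\Phi_{H-K,k}\bigr].
\]
\end{lem}

\begin{proof}
With the current values of $K$ and $w$ during the search, consider
\[
Q=g\,\rho_{H_k[K\setminus K_0]}\,w\,\delta^a_K\,M_{H_k-K}\prod_{e\text{ late, unexamined}}C_e.
\]
The two sides of the lemma are $\EE[Q]$ at the start and at the end. There are at most $|E|$ examinations, so it suffices to show that each preserves the conditional expectation of $Q$.

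Condition on the states of the examined late edges and of the edges of $H_k$ that meet $K$. These determine the search so far, and the other directed edges keep their product law. Let $uv$ be the next edge. Since $\delta^a_u$ is a factor of $Q$, identity (\ref{eq:key}) replaces $C_{uv}$ by $1$ if the step is not open and by $\delta^a_v$ if it is. If $v\in K$, the new factor $\delta^a_v$ amounts to $1+\xi_v^{-2a}$. If $v\notin K$, Lemma \ref{lem:M}(c) replaces $\delta^a_vM_{H_k-K}$ by $\rho_{H_k[L]}\,\delta^a_L\,M_{H_k-(K\cup L)}$, where $L=\Cl^a_{H_k-K}(v)$. Finally, $\rho_{H_k[K\setminus K_0]}\,\rho_{H_k[L]}=\rho_{H_k[(K\cup L)\setminus K_0]}$ by (P2). In each case we obtain the next value of $Q$.
\end{proof}

\begin{de}\label{de:W}
Define $W_H(\omega)$ by induction on $|V(H)|$. If $\omega_H$ is reduced, put $W_H(\omega)=1$. Otherwise let $k$ be the least index for which $\omega_{H_k}$ is not reduced, let $i$ be the smaller end of $e_k$, and put
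\[
W_H(\omega):=\sum_{a=\pm1}w^a_{H,k,i}(\omega)\,W_{H-\Cl^a_H(i)}(\omega).
\]
\end{de}

By induction, $W_H(\omega)$ depends only on $\omega_H$, and it is a polynomial in the $\xi_v^{\pm2}$ with nonnegative integer coefficients. If $\omega_H$ is not reduced, its constant term is at least $2$. We can now state the main result.

\begin{thm}\label{thm:main}
For every graph $G$, the following identity of Laurent polynomials holds:
\begin{equation}\label{eq:main}
\Theta_G(\beta,\xi)=\sum_{\omega\subset\vec E}W_G(\omega)\prod_{(i,j)\in\omega}q_{ij}\prod_{(i,j)\notin\omega}(1-q_{ij}).
\end{equation}
Hence $\Theta_G-1$ is subtraction-free. At every fixed point of LBP for an attractive model,
\begin{equation}\label{eq:main2}
Z=Z_B\Bigl(1+\sum_{\omega\text{ not reduced}}\bigl(W_G(\omega)-1\bigr)\prod_{(i,j)\in\omega}q_{ij}\prod_{(i,j)\notin\omega}(1-q_{ij})\Bigr),
\end{equation}
and every term is nonnegative.
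\end{thm}

We compare this with Theorem \ref{thm:loop} before giving the proof. Both series begin with the Bethe approximation, and both have no further terms on a forest. The terms of (\ref{eq:main2}) can be labeled by generalized loops too: group them by the set $s$ of edges that lie on marked cycles of $\omega$. Then only unions of cycles occur, and the weight of $s$ is nonnegative and divisible by $\prod_{e\in s}\beta_e$. So every truncation of (\ref{eq:main2}) is a lower bound on $Z$, and no added term makes it worse. The cost is that the weight of $s$ also involves parameters outside $s$. We do not claim that the new series is faster to sum.

If all biases are equal, then $q_{ij}=q_{ji}=\beta_{ij}$. In that case the existence of a subtraction-free form follows from \cite[Theorem 3]{WF3}, where the percolation is undirected.

\begin{proof}[Proof of Theorem \ref{thm:main}]
The admissible parameters contain an open set, so it suffices to prove (\ref{eq:main}) for them. We show that
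\begin{equation}\label{eq:ind}
\langle\Phi_{H,k}\rangle=\EE[\rho_{H_k}W_H]
\end{equation}
for all $H$ and $k$. The case $H=G$, $k=0$ is (\ref{eq:main}). Subtracting $1=\EE[1]$ then gives the other assertions.

We use induction on $|V(H)|$ and, for fixed $H$, downward induction on $k$. For $k=|E|$, equation (\ref{eq:ind}) is Lemma \ref{lem:M}(d), because $\rho_HW_H=\rho_H$. Assume it for some $k\ge1$. If $e_k$ is not an edge of $H$, neither side changes when $k$ is replaced by $k-1$.

Otherwise let $i$ be the smaller end of $e_k$. For each $a$, put $K_0=\Cl^a_{H_k}(i)$, $K=\Cl^a_H(i)$ and $g=\rho_{H_{k-1}[K_0]}-\rho_{H_k[K_0]}$. Apply Lemma \ref{lem:edge} to $H_k$, multiply by the factors of the late edges, and use Lemma \ref{lem:search}. This gives
\[
\Phi_{H,k-1}-\Phi_{H,k}=\sum_a\EE\bigl[g\,\rho_{H_k[K\setminus K_0]}\,w^a_{H,k,i}\,\delta^a_K\,\Phi_{H-K,k}\bigr].
\]
For each fixed value of $K$, the induction hypothesis gives
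\[
\langle\delta^a_K\Phi_{H-K,k}\rangle=\langle\Phi_{H-K,k}\rangle=\EE[\rho_{H_k-K}W_{H-K}].
\]
The event that the search ends with this $K$, and the other factors on that event, depend only on the edges meeting $K$. They are independent of $\omega_{H-K}$, so
\[
\langle\Phi_{H,k-1}\rangle-\langle\Phi_{H,k}\rangle
=\sum_a\EE\bigl[g\,\rho_{H_k[K\setminus K_0]}\,\rho_{H_k-K}\,w^a_{H,k,i}\,W_{H-K}\bigr].
\]
By (P2), and since $H_k-K_0=H_{k-1}-K_0$,
\[
g\,\rho_{H_k[K\setminus K_0]}\,\rho_{H_k-K}=g\,\rho_{H_k-K_0}=\rho_{H_{k-1}}-\rho_{H_k}.
\]
This is the indicator that $k$ is the index chosen in Definition \ref{de:W}, and it does not depend on $a$. Summing over $a$ gives
\[
\langle\Phi_{H,k-1}\rangle-\langle\Phi_{H,k}\rangle=\EE\bigl[(\rho_{H_{k-1}}-\rho_{H_k})W_H\bigr],
\]
which proves (\ref{eq:ind}) for $k-1$.
\end{proof}

\subsubsection*{Example 1}

Take the graph of \cite[Example 1]{WF2}: triangles $123$ and $456$ joined by the edge $34$. Put $c_1=\beta_{12}\beta_{23}\beta_{13}$ and $c_2=\beta_{45}\beta_{56}\beta_{46}$. Theorem \ref{thm:loop} gives
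\[
\Theta_G=1+c_1+c_2+c_1c_2+c_1c_2\beta_{34}\gamma_3\gamma_4,
\]
whose last term has the sign of $\gamma_3\gamma_4$.

Order the edges with the first triangle first and $34$ last. The two marked triangles are open with probabilities $c_1$ and $c_2$. If only the second is open, then $W_G=2$. If the first is open, the search of sign $a$ crosses $34$ with probability $q^a_{34}$. Its mean contribution to $W_G$ is $1+c_2\xi_4^{-2a}$ if it crosses, and $1+c_2$ if it does not. Collecting terms,
\[
\Theta_G=1+c_1+(1-c_1)c_2+c_1c_2\bigl[(1-q_{34})+(1-q_{43})+q_{34}\xi_4^{-2}+q_{43}\xi_4^{2}\bigr].
\]
Here $1-c_1=(1-q_{12})+q_{12}(1-q_{23})+q_{12}q_{23}(1-q_{31})$. The bracket equals $2+\beta_{34}\gamma_3\gamma_4$, so the two formulas agree.

\subsection{Expansion of marginals}

The expansion of marginals in \cite[Theorem 3]{WF2} has coefficients of both signs. The search gives a subtraction-free version.

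\begin{thm}\label{thm:marg}
Let $p_i$ be the true marginal at node $i$ of an attractive model. At every fixed point of LBP, and for $a=\pm1$,
\[
\frac{Z}{Z_B}\,\frac{p_i(a)}{b_i(a)}=\EE\bigl[w^a_{G,0,i}\,W_{G-\Cl^a_G(i)}\bigr].
\]
The right hand side is $1$ plus a subtraction-free Laurent polynomial.
\end{thm}

\begin{proof}
By (\ref{eq:repar}), the left hand side is $\langle\delta_i^a\prod_{e}C_e\rangle$. Lemma \ref{lem:search} with $k=0$ and $g=1$ turns it into $\EE[w^a_{G,0,i}\,\Theta_{G-K}]$, where $K=\Cl^a_G(i)$. Apply Theorem \ref{thm:main} to $G-K$, whose edges the search has not seen. For every $\omega$, the product $w^a_{G,0,i}W_{G-K}$ has nonnegative integer coefficients and constant term at least $1$. This gives the last assertion.
\end{proof}

\section{Generalization to models with repulsive edges}

Let $\sigma_{ij}=1$ for attractive edges and $\sigma_{ij}=-1$ for repulsive edges. A cycle is \emph{frustrated} if the product of its signs is $-1$. The definition of $q^a_{ij}$ extends to
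\[
q^a_{ij}:=1-C_{ij}(a,-\sigma_{ij}a)=\sigma_{ij}\beta_{ij}\,\xi_i^{-a}\xi_j^{\sigma_{ij}a},
\]
and again $0\le q^a_{ij}<1$ at every fixed point. In this section, subtraction-free refers to the quantities $\xi_i^{\pm2}$, $q^a_{ij}$ and $1-q^a_{ij}$. For attractive models this agrees with Definition \ref{de:sf}.

\begin{thm}\label{thm:signed}
Fix $G$ and the signs $\sigma$, and let $D\subset V$. Then
\[
\Theta_G(\beta,\xi)\prod_{i\in D}(1+\xi_i^2)
\]
is subtraction-free if and only if $D$ meets every frustrated cycle. Moreover, $\Theta_G-1$ is subtraction-free if and only if there is no frustrated cycle.
\end{thm}

\begin{proof}
Flipping a node $i$ means replacing $x_i$ by $-x_i$ and $\xi_i$ by $\xi_i^{-1}$, and negating $\beta_{ij}$ and $\sigma_{ij}$ for all $j\in N(i)$. This preserves $\Theta_G$ and the set of quantities above. If no cycle is frustrated, flips make all signs positive \cite{Harary}: it is enough to make them positive on a spanning forest. Then $\Theta_G-1$ is subtraction-free by Theorem \ref{thm:main}.

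Suppose that $D$ meets every frustrated cycle. We show by induction on $|E|$, for all such pairs $(G,D)$ and all $y\in\{\pm1\}^D$, that
\begin{equation}\label{eq:pinned}
\av{\prod_{i\in D}\delta_i^{y_i}\prod_{e\in E}C_e}
\end{equation}
is subtraction-free. If no edge meets $D$, this is $\Theta_{G-D}$, which we have just treated. Otherwise take an edge $ij$ with $i\in D$, and put $a=y_i$. As in (\ref{eq:key}),
\[
\delta_i^aC_{ij}=\delta_i^a\bigl(1-q^a_{ij}+q^a_{ij}\delta_j^{\sigma_{ij}a}\bigr).
\]
If $j\notin D$, the new factor $\delta_j^{\sigma_{ij}a}$ adds $j$ to $D$. If $j\in D$, it amounts to $1+\xi_j^{-2y_j}$ or to $0$. In each case the induction hypothesis applies to $G\setminus ij$. Since $1+\xi_i^2=\xi_i^2\delta_i^{1}+\delta_i^{-1}$, the product in the theorem is a sum of expressions (\ref{eq:pinned}) multiplied by monomials in the $\xi_i^2$. So it is subtraction-free.

Conversely, let $\Gamma$ be a frustrated cycle disjoint from $D$. Set $\beta_e=0$ on the edges outside $\Gamma$ and $\xi_v=1$ on the nodes outside $\Gamma$. By (\ref{eq:loop}), $\Theta_G=1+\prod_{e\in\Gamma}\beta_e$. On $\Gamma$ consider the two substitutions
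\[
\text{(i)}\quad\xi_v=1,\ \ \beta_e=\sigma_e;\qquad\qquad
\text{(ii)}\quad\xi_v=\sqrt{-1},\ \ \beta_e=1.
\]
In both, $q^a_{ij}=1$ on the edges of $\Gamma$ and $q^a_{ij}=0$ elsewhere. If a subtraction-free expression vanishes at (i), then each of its monomials contains a factor $q^a_{ij}$ or $1-q^a_{ij}$ that vanishes there. So it vanishes at (ii) as well. But the product in the theorem equals $0$ at (i) and $2^{|D|+1}$ at (ii), so it is not subtraction-free. The case $D=\emptyset$ also completes the proof of the last assertion.
\end{proof}

Note that $\Theta_G=Z/Z_B$ is positive at every fixed point of every model, frustrated or not. Theorem \ref{thm:signed} therefore shows that positivity of the values does not imply the existence of a subtraction-free form.

\section{Properties of $\Theta_G$}

We return to attractive models and draw consequences from the coefficients in (\ref{eq:main}).

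\subsection{Coefficients and convexity}

Example 1 shows that $\Theta_G$ need not increase with $\beta_{ij}$ when the biases have different signs. One factor for each edge corrects this. Put
\[
\Delta_G:=\prod_{(i,j)\in\vec E}(1-q_{ij})=\prod_{ij\in E}\Bigl(1-\beta_{ij}\Bigl(\frac{\xi_i}{\xi_j}+\frac{\xi_j}{\xi_i}\Bigr)+\beta_{ij}^2\Bigr).
\]

\begin{cor}\label{cor:convex}
\begin{enumerate}
\item[(a)] In the power series of $(\Theta_G-1)/\Delta_G$ in $\beta$, every monomial in $\beta$ and $\xi^{\pm1}$ has a nonnegative integer coefficient. On the admissible region, $\log(\Theta_G/\Delta_G)$ is nondecreasing in each $\beta_{ij}$ and jointly convex in the variables $\log\beta_{ij}$ and $\log\xi_i$.
\item[(b)] For admissible $(\beta,\xi)$, the function $\Theta_G(\beta,t\xi)-1$ is a Laurent polynomial in $t^2$ with nonnegative coefficients. Hence $h\mapsto\log\Theta_G(\beta,e^h\xi)$ is convex on $\mathbb R$, and
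\[
|\Theta_G(\beta,t\xi)-1|\le\Theta_G(\beta,|t|\xi)-1\qquad\text{for all complex }t\ne0.
\]
\end{enumerate}
\end{cor}

\begin{proof}
By (\ref{eq:main}),
\[
\frac{\Theta_G-1}{\Delta_G}=\sum_{\omega}\bigl(W_G(\omega)-1\bigr)\prod_{(i,j)\in\omega}\frac{q_{ij}}{1-q_{ij}}.
\]
This series and that of $1/\Delta_G$ have nonnegative integer coefficients and converge on the admissible region. A sum of exponentials of linear functions has a convex logarithm, so (a) follows. For (b), note that $\xi\mapsto t\xi$ fixes every $q_{ij}$, so $t$ enters (\ref{eq:main}) only through $W_G$.
\end{proof}

Part (b) also gives information on which fixed point is the best one. Fix admissible $(\beta,\xi)$. For $h\in\mathbb R$, consider the model with $\psi_{ij}=C_{ij}$ and $\phi_i=b_i$ given by (\ref{eq:param}) at $(\beta,e^h\xi)$. The constant messages form a fixed point, with these beliefs and with $Z_B=1$. Let $\log Z_B^*(h)$ be the maximum of (\ref{eq:bethe}) over all node and edge distributions with consistent marginals.

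\begin{cor}
The function $\log Z^*_B(h)$ is convex. The values of $h$ for which the constant messages attain the maximum form an interval, possibly empty.
\end{cor}

\begin{proof}
Vontobel \cite[Theorem 33]{Vontobel} proved that $\log Z_B^*=\limsup_{m\to\infty}\frac1m\log A_m$. Here $A_m$ is the mean partition function of the $m$-fold covers $\tilde G$ obtained from independent uniform permutations on the edges. In our case these partition functions are the values of $\Theta_{\tilde G}$ at the lifted parameters. By Corollary \ref{cor:convex}(b), $A_m$ is a Laurent polynomial in $e^{2h}$ with nonnegative coefficients, so $\log A_m$ is convex. An upper limit of convex functions is convex. Finally $\log Z_B^*\ge0$, so its zero set is convex.
\end{proof}

\subsection{Relation to perfect matchings}

A single coefficient of (\ref{eq:main}) gives a sharp inequality for an alternating sum.

\begin{cor}
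Let $G$ be a bipartite graph with $\mathrm{pm}(G)$ perfect matchings. Then
\begin{equation}\label{eq:pm}
\sum_{I\text{ independent}}\ \prod_{v\notin I}\bigl(|N(v)\cap I|-1\bigr)\ \ge\ \max\{0,\ 2\,\mathrm{pm}(G)-1\}.
\end{equation}
\end{cor}

\begin{proof}
Let $V_1,V_2$ be the two sides. For $u\in V_1$ and $v\in V_2$ put $z_u=\xi_u^2$ and $z_v=\xi_v^{-2}$, and substitute $\beta_{uv}=\xi_u/\xi_v$ in the identity (\ref{eq:main}). Then $q_{uv}=1$ and $q_{vu}=z_uz_v$. Encode $x$ by
\[
I=\{u\in V_1:x_u=1\}\cup\{v\in V_2:x_v=-1\}.
\]
The factor of an edge is $0$ if both ends are in $I$, and $1-z_uz_v$ if neither is. If exactly one end $j$ is outside $I$, it is $1+z_j$. Therefore
\[
\frac{\Theta_G}{\prod_{ij\in E}(1-z_iz_j)}=\prod_{j\in V}\frac1{1+z_j}\sum_{I\text{ independent}}\ \prod_{i\in I}\Bigl(z_i\prod_{j\in N(i)}\frac{1+z_j}{1-z_iz_j}\Bigr).
\]
The coefficient of $\prod_{j\in V}z_j$ in this series is the left hand side of (\ref{eq:pm}).

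For $A\subset E$, let $\omega_A$ consist of all edges directed from $V_1$ to $V_2$, together with the edges of $A$ directed back. Only these configurations contribute to (\ref{eq:main}), so the same series equals
\[
\sum_{A\subset E}W_G(\omega_A)\prod_{ij\in A}\frac{z_iz_j}{1-z_iz_j}.
\]
Every summand has nonnegative coefficients. A perfect matching $A$ contributes at least the constant term of $W_G(\omega_A)$ to the coefficient of $\prod_jz_j$. This is at least $1$, and at least $2$ unless $\omega_A$ is reduced. If $A\ne A'$ are perfect matchings, a cycle of their symmetric difference appears in $\omega_A$ and in $\omega_{A'}$ with opposite orientations. So $\omega_A$ is reduced for at most one perfect matching $A$.
\end{proof}

For $K_{m,m}$, the subsets of one side contribute $\sum_k\binom mk(-1)^{m-k}(k-1)^m=m!$. The left hand side of (\ref{eq:pm}) is then $2\,m!-1$, and equality holds. For a triangle the left hand side is $-1$, so the assumption that $G$ is bipartite cannot be dropped.

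\end{document}
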